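# A short proof of the online validation bounds for mirror descent stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Lan, Nemirovski and Shapiro estimated the errors of the online bounds which Mirror Descent Stochastic Approximation produces for the optimal value of a convex stochastic program on a compact set. Their theorem bounds expectations under second moment conditions on the oracle, and large deviations, for constant stepsizes, under exponential moment conditions. We give a short self-contained proof of the whole theorem, under the same assumptions and with the same or better constants. All the estimates are read off from one pathwise chain of inequalities, which involves two scalar martingales and one sum of squares. The required martingale tail bound follows from a single use of the convexity of the exponential function.

**Keywords** Stochastic approximation · Mirror descent algorithm · Accuracy certificates · Martingales · Large deviations estimates

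**Mathematics Subject Classification** 62L20 · 90C15 · 90C25

## 1 Introduction

We are concerned with the stochastic program

$$\mathrm{Opt}=\min_{x\in X}\{f(x):=\mathbb E[F(x,\xi)]\},\tag{1.1}$$

in which $X\subset\mathbb R^n$ is convex and compact and $f$ is accessible only through samples of the random vector $\xi$. A sampling method for (1.1) should report, along with a solution, how far this solution is from optimality. For the Sample Average Approximation method, statistical bounds serving this purpose are classical (cf. [8]). For Stochastic Approximation (SA), which goes back to Robbins and Monro [14], such bounds were developed by Lan, Nemirovski and Shapiro [5] for the Mirror Descent algorithm of [9,10]. Their main result, [5, Theorem 1], controls the errors of an upper and a lower bound on Opt, both computed during the run.

The proof in [5] has two laborious parts. First, the lower bound is the minimum of a noisy affine model, so the noise must be controlled uniformly over $X$. Following [9], this is done by two auxiliary runs of Mirror Descent, one for each sign of the noise. The device was developed into a general principle by Rakhlin and Sridharan [13] and remains standard (e.g., [1, Lemma 3.7]). Second, the resulting terms are treated by a large deviations lemma with a sub-Gaussian and a subexponential case, each of which splits into two regimes. The sub-Gaussian case (see also [4, Sect. 4.1]) rests on the numerical inequality $e^x\le x+e^{9x^2/16}$, whose constant was optimized in [3]. Guigues [2] avoids the uniform estimate by building a confidence interval around the upper bound alone, but this does not give the assertions of [5] about the lower bound.

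Our goal is a simpler proof of the full theorem. It rests on three observations.

- The noise needs a uniform bound from one side only. The other side follows from convexity of $f$ and the basic estimate for the algorithm itself.
- The true subgradient at an iterate is determined before the next sample is drawn. Because of this, the one-sided bound holds with exactly the remainder that already occurs in the basic estimate. A single sum of squares is left, and Markov's inequality suffices for it.
- The sub-Gaussian estimate follows from a one-line differential inequality for the moment generating function, with no case distinctions or numerical verification.

Section 2 describes the algorithm and the assumptions. In Sect. 3 we state the theorem, compare it with that of [5], and identify the sources of the ideas used. The proof is in the Appendix.

Throughout, $X$ has more than one point, and $f$ is finite, convex and continuous on $X$. We fix a norm $\|\cdot\|$ on $\mathbb R^n$, with conjugate norm $\|\cdot\|_*$. Given independent copies $\xi_1,\xi_2,\dots$ of $\xi$, we write $\xi^t=(\xi_1,\dots,\xi_t)$, and $\mathbb E_{|t}$ stands for expectation conditional on $\xi^t$. Finally, $[a]_+=\max\{a,0\}$.

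## 2 The mirror descent SA algorithm

The setting is that of [5,9]. Let $\omega:X\to\mathbb R$ be a *distance generating function* of modulus $\alpha>0$. This means that $\omega$ is convex and continuous, the set $X^o=\{x\in X:\partial\omega(x)\ne\emptyset\}$ is convex, and on $X^o$ the function $\omega$ is continuously differentiable with

$$(x-v)^T(\nabla\omega(x)-\nabla\omega(v))\ge\alpha\|x-v\|^2,\qquad x,v\in X^o.\tag{2.1}$$

For $v\in X^o$ and $x\in X$ put

$$V(v,x):=\omega(x)-\omega(v)-\nabla\omega(v)^T(x-v),$$

and let

$$D:=\Big(\max_X\omega-\min_X\omega\Big)^{1/2},\qquad \Lambda:=\sqrt{2/\alpha}\,D.$$

These are the constants $D_{\omega,X}$ and $\Lambda_{\omega,X}$ of [5].

We use two standard properties of $V$. Integrating (2.1) along a segment gives $V(v,x)\ge\frac\alpha2\|x-v\|^2$ for $x\in X^o$. This extends to $x\in X$ by continuity, since $X^o$ contains the relative interior of $X$. Hence

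$$V(v,x)+y^T(x-v)\ge-\frac{\|y\|_*^2}{2\alpha},\qquad v\in X^o,\ x\in X,\ y\in\mathbb R^n.\tag{2.2}$$

Next, let $h(x)=\omega(x)+a^Tx+b$, and let $v$ minimize $h$ on $X$. Then $-a\in\partial\omega(v)$, so $v\in X^o$. The optimality condition $(\nabla\omega(v)+a)^T(x-v)\ge0$ can be written as

$$h(x)-h(v)\ge V(v,x),\qquad x\in X.\tag{2.3}$$

In particular, $v$ is unique and depends continuously on $a$. Taking $h=\omega$ and calling its minimizer $x_1$, we get

$$V(x_1,x)\le D^2,\qquad\|x-x_1\|\le\Lambda,\qquad x\in X.\tag{2.4}$$

At a point $x\in X$, a *stochastic oracle* returns $F(x,\xi)$ and a vector $\mathsf G(x,\xi)$, both Borel in $(x,\xi)$, such that $\mathsf g(x):=\mathbb E[\mathsf G(x,\xi)]\in\partial f(x)$. We consider two assumptions, each with constants $Q,M_*>0$.

**(A1)** For all $x\in X$,

$$\mathbb E\big[(F(x,\xi)-f(x))^2\big]\le Q^2,\qquad\mathbb E\big[\|\mathsf G(x,\xi)\|_*^2\big]\le M_*^2.$$

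**(A2)** For all $x\in X$,

$$\mathbb E\big[\exp\{(F(x,\xi)-f(x))^2/Q^2\}\big]\le e,\qquad\mathbb E\big[\exp\{\|\mathsf G(x,\xi)\|_*^2/M_*^2\}\big]\le e.$$

By Jensen's inequality, (A2) implies (A1).

Given deterministic stepsizes $\gamma_1,\dots,\gamma_N>0$, the algorithm starts at $x_1$ and sets

$$x_{t+1}:=\arg\min_{x\in X}\big\{\gamma_t\mathsf G_t^T(x-x_t)+V(x_t,x)\big\},\qquad\mathsf G_t:=\mathsf G(x_t,\xi_t).\tag{2.5}$$

Thus $x_t$ is a function of $\xi^{t-1}$. The output is $\tilde x_N:=\sum_t\nu_tx_t$, where $\nu_t:=\gamma_t/\sum_i\gamma_i$. Here and below, sums run from $1$ to $N$. The *constant stepsize policy* with parameter $\theta>0$ is

$$\gamma_t=\frac{\theta\sqrt{2\alpha}\,D}{M_*\sqrt N},\qquad t=1,\dots,N.\tag{2.6}$$

## 3 Online accuracy certificates

### 3.1 The bounds and their errors

A run of the algorithm defines an exact and an observed affine model of $f$,

$$f^N(x):=\sum_t\nu_t\big[f(x_t)+\mathsf g(x_t)^T(x-x_t)\big],\qquad\hat f^N(x):=\sum_t\nu_t\big[F(x_t,\xi_t)+\mathsf G_t^T(x-x_t)\big],\tag{3.1}$$

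and four numbers,

$$f_*^N:=\min_Xf^N,\quad f^{*N}:=\sum_t\nu_tf(x_t),\quad\underline f^N:=\min_X\hat f^N,\quad\overline f^N:=\sum_t\nu_tF(x_t,\xi_t).\tag{3.2}$$

Convexity of $f$ gives

$$f_*^N\le\mathrm{Opt}\le f(\tilde x_N)\le f^{*N}.\tag{3.3}$$

The *online bounds* $\underline f^N$ and $\overline f^N$ are the observable substitutes for the two ends of (3.3). Put

$$\rho:=\frac{D^2+(2\alpha)^{-1}M_*^2\sum_t\gamma_t^2}{\sum_t\gamma_t},\qquad s:=\Big(\sum_t\nu_t^2\Big)^{1/2},\qquad\kappa:=\frac{\Lambda M_*}{\sqrt N}.\tag{3.4}$$

The estimates below carry the same numbers as their counterparts in [5].

**Theorem 1** (i) *Under* (A1), *for arbitrary deterministic stepsizes $\gamma_t>0$,*

$$\mathbb E\big[f^{*N}-f_*^N\big]\le2\rho,\tag{3.5}$$

$$\mathbb E\big|\overline f^N-f^{*N}\big|\le Qs,\tag{3.6}$$

$$\mathbb E\big|\underline f^N-f_*^N\big|\le\rho+(Q+\Lambda M_*)s.\tag{3.7}$$

*For the stepsizes* (2.6), *the three right hand sides equal, respectively,*

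$$(\theta^{-1}+\theta)\kappa,\qquad QN^{-1/2},\qquad\tfrac12(\theta^{-1}+\theta)\kappa+QN^{-1/2}+\kappa.\tag{3.8}$$

(ii) *Under* (A2), *for the stepsizes* (2.6) *and every $\Omega\ge0$,*

$$\mathrm{Prob}\Big\{f^{*N}-f_*^N>\kappa\big(\theta^{-1}+\theta+\Omega[4+\theta N^{-1/2}]\big)\Big\}\le e^{-\Omega^2/2}+e^{-\Omega\sqrt N},\tag{3.9}$$

$$\mathrm{Prob}\Big\{\big|\overline f^N-f^{*N}\big|>\Omega Qs\Big\}\le2e^{-\Omega^2/2},\tag{3.10}$$

$$\mathrm{Prob}\Big\{\big|\underline f^N-f_*^N\big|>\Omega QN^{-1/2}+\kappa\big(\tfrac1{2\theta}+\tfrac\theta2+\Omega[4+\tfrac\theta2N^{-1/2}]\big)\Big\}\le3e^{-\Omega^2/2}+e^{-\Omega\sqrt N}.\tag{3.11}$$

In our notation, [5, Theorem 1] makes the same assertions with the following values.

| Estimate | Bound or threshold in [5] | Probability bound in [5] |
|---|---|---|
| (3.5) | $\big(2D^2+\frac52\alpha^{-1}M_*^2\sum_t\gamma_t^2\big)/\sum_t\gamma_t$ | |
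| (3.6) | $Qs$ | |
| (3.7) | $\rho+(Q+8\Lambda M_*)s$ | |
| (3.8) | the three preceding entries, evaluated at (2.6) | |
| (3.9) | $\kappa\big(\theta^{-1}+\frac52\theta+\Omega[4+\frac52\theta N^{-1/2}]\big)$ | $2e^{-\Omega^2/3}+2e^{-\Omega^2/12}+2e^{-3\Omega\sqrt N/4}$ |
| (3.10) | $\Omega Qs$ | $2e^{-\Omega^2/3}$ |
| (3.11) | $\Omega QN^{-1/2}+\kappa\big(\frac1{2\theta}+2\theta+\Omega[8+2\theta N^{-1/2}]\big)$ | $6e^{-\Omega^2/3}+e^{-\Omega^2/12}+e^{-3\Omega\sqrt N/4}$ |

Term by term, each entry is at least as large as the corresponding quantity in Theorem 1. Hence Theorem 1 contains [5, Theorem 1].

### 3.2 Relation to earlier arguments

**Remark 1** Step 1 in the proof of Lemma 1 below is the classical Mirror Descent estimate [9,10]. Step 2 owes to [9] the idea of replacing a maximum over $X$ by evaluations at points that depend only on the past. Its potential function is of the kind used in Nesterov's dual averaging [11]. In the language of online learning, our points are those of the optimistic regularized leader of Rakhlin and Sridharan [12], with the true subgradient as the hint.

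This choice of points, together with the one-sided reduction, is what shortens the argument. The proof in [5] has to handle three martingales and two sums of squares, one for the stochastic subgradients and one for their errors. Here there are two martingales, and the second sum never arises. This also matters for (3.7). The estimate of the second sum used in [5], inserted into [5, (5.14)], gives the coefficient $2\alpha^{-1}$ in front of $M_*^2\sum_t\gamma_t^2$. The argument below gives the coefficient $(2\alpha)^{-1}$ stated there.

**Remark 2** The usual quick treatment of a centered variable $\phi$ with $\mathbb Ee^{\phi^2}\le e$ separates small and large $\lambda$ and yields $\mathbb Ee^{\lambda\phi}\le e^{\lambda^2}$. The resulting exponent $\Omega^2/4$ falls short of [5, (3.10)], for which [5] uses the finer numerical inequality recalled in the Introduction. In Lemma 2 we obtain $e^{\lambda^2/2}$ directly, and a symmetric random sign shows that the constant $1/2$ cannot be lowered.

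The constant itself is known. It follows from a theorem of Leskelä and Zhukov [7, Theorem 1.1], proved by reducing an extremal problem over probability measures to two-point distributions. We do not use that theorem. Bounding a moment generating function through a differential inequality is familiar from Herbst's argument (see [6]), although we have not seen the particular inequality (A.7) elsewhere. Our treatment of the sum of squares is the ordinary exponential Markov inequality, and a term of the same form appears in [3, Proposition 1].

## Appendix

Set

$$\delta_t:=F(x_t,\xi_t)-f(x_t),\qquad\Delta_t:=\mathsf G_t-\mathsf g(x_t),\qquad r_t:=\frac{\gamma_t^2\|\mathsf G_t\|_*^2}{2\alpha},$$

and

$$S:=\sum_t\nu_t\delta_t=\overline f^N-f^{*N},\qquad R:=\frac{D^2+\sum_tr_t}{\sum_t\gamma_t}.$$

Both parts of the theorem come from the following pathwise statement.

**Lemma 1** *There are points $u_t\in X$, with $u_t$ a measurable function of $\xi^{t-1}$, such that for every realization of the sample*

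$$f^{*N}-R\ \le\ \underline f^N-S\ \le\ f_*^N+R+Y,\tag{A.1}$$

*where $Y:=\sum_t\nu_t\eta_t$ and $\eta_t:=\Delta_t^T(u_t-x_t)$.*

*Proof* *Step 1: the left inequality.* The function minimized in (2.5) is $\omega$ plus an affine function, and by (2.2) its minimum is at least $-r_t$. So (2.3) gives

$$\gamma_t\mathsf G_t^T(x-x_t)+V(x_t,x)\ge V(x_{t+1},x)-r_t,\qquad x\in X.$$

Sum over $t$, use $V(x_1,x)\le D^2$ and $V(x_{N+1},x)\ge0$, and divide by $\sum_t\gamma_t$. The result is $\hat f^N(x)\ge\overline f^N-R=f^{*N}+S-R$ for all $x\in X$, as required.

*Step 2: the right inequality.* Let $H_0:=\omega$ and $H_t(x):=H_{t-1}(x)-\gamma_t\Delta_t^T(x-x_t)$. Define $u_t$ as the minimizer over $X$ of

$$H_t(x)+\gamma_t\mathsf G_t^T(x-x_t)=H_{t-1}(x)+\gamma_t\mathsf g(x_t)^T(x-x_t).\tag{A.2}$$

The right hand side is $\omega$ plus an affine function determined by $\xi^{t-1}$, so $u_t$ is a measurable function of $\xi^{t-1}$. Applying (2.3) to the function (A.2), and then (2.2), we get

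$$H_t(x)-H_t(u_t)\ge V(u_t,x)-\gamma_t\mathsf G_t^T(x-u_t)\ge-r_t,\qquad x\in X.$$

Since $H_t(u_t)=H_{t-1}(u_t)-\gamma_t\eta_t$, it follows that

$$\min_XH_t\ge\min_XH_{t-1}-\gamma_t\eta_t-r_t.$$

Summing over $t$ yields, for all $x\in X$,

$$\sum_t\gamma_t\Delta_t^T(x-x_t)=\omega(x)-H_N(x)\le D^2+\sum_t(r_t+\gamma_t\eta_t).$$

After division by $\sum_t\gamma_t$, this reads $\hat f^N(x)-S\le f^N(x)+R+Y$. It remains to minimize both sides over $X$. □

The two ends of (A.1) bound $f^{*N}-f_*^N$. Moreover, by (3.3) the left end is at least $f_*^N-R$. Therefore

$$f^{*N}-f_*^N\le2R+Y,\qquad\big|\overline f^N-f^{*N}\big|=|S|,\qquad\big|\underline f^N-f_*^N\big|\le R+|S|+[Y]_+.\tag{A.3}$$

For the stepsizes (2.6), direct substitution gives

$$s=N^{-1/2},\qquad\rho=\frac\kappa2(\theta^{-1}+\theta),\qquad R=\frac\kappa2(\theta^{-1}+\theta T),\quad\text{where } T:=\frac1N\sum_t\frac{\|\mathsf G_t\|_*^2}{M_*^2}.\tag{A.4}$$

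### Proof of part (i) of Theorem 1

Given $\xi^{t-1}$, the points $x_t$ and $u_t$ are fixed, and $\|u_t-x_t\|\le2\Lambda$ by (2.4). Thus $\delta_t$ and $\eta_t$ are the conditionally centered versions of $F(x_t,\xi_t)$ and $\mathsf G_t^T(u_t-x_t)$. Since a variance is at most the second moment, (A1) gives

$$\mathbb E_{|t-1}\delta_t=\mathbb E_{|t-1}\eta_t=0,\qquad\mathbb E_{|t-1}\delta_t^2\le Q^2,\qquad\mathbb E_{|t-1}\eta_t^2\le4\Lambda^2M_*^2.\tag{A.5}$$

Martingale differences are orthogonal, so $\mathbb ES^2\le Q^2s^2$ and $\mathbb EY^2\le4\Lambda^2M_*^2s^2$. Consequently,

$$\mathbb E|S|\le Qs,\qquad\mathbb EY=0,\qquad\mathbb E[Y]_+=\tfrac12\mathbb E|Y|\le\Lambda M_*s.$$

Also $\mathbb ER\le\rho$ by (A1). Taking expectations in (A.3) proves (3.5)–(3.7), and (A.4) gives (3.8). □

### A tail bound for part (ii)

**Lemma 2** *Let $\sigma>0$, and let $\phi_t$ be measurable functions of $\xi^t$ such that $\mathbb E_{|t-1}\phi_t=0$ and $\mathbb E_{|t-1}\exp\{\phi_t^2/\sigma^2\}\le e$ almost surely. Then for every $\Omega\ge0$,*

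$$\mathrm{Prob}\Big\{\sum_t\nu_t\phi_t>\Omega\sigma s\Big\}\le e^{-\Omega^2/2}.\tag{A.6}$$

*Proof* Consider first a single random variable $\phi$ with $\mathbb E\phi=0$ and $\mathbb Ee^{\phi^2}\le e$. The function $m(\lambda):=\mathbb Ee^{\lambda\phi}$ is finite on $\mathbb R$, because $\lambda\phi\le\phi^2+\lambda^2/4$, so it may be differentiated under the expectation. By Jensen's inequality, $m\ge1$. Convexity of the exponential gives $(a-b)e^b\le e^a-e^b$ for all real $a,b$. With $a=\phi^2-1$ and $b=\lambda\phi$ we obtain

$$(m'-\lambda m)'=\mathbb E\big[(\phi^2-1-\lambda\phi)e^{\lambda\phi}\big]\le\mathbb Ee^{\phi^2-1}-m\le0.\tag{A.7}$$

As $m'(0)=0$, we have $m'\le\lambda m$ for $\lambda\ge0$. Since $m(0)=1$, this integrates to $m(\lambda)\le e^{\lambda^2/2}$.

Apply this bound to $\phi_t/\sigma$, conditionally on $\xi^{t-1}$ and with $\lambda=\Omega\nu_t/s$, successively for $t=N,\dots,1$. We get

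$$\mathbb E\exp\Big\{\frac{\Omega}{\sigma s}\sum_t\nu_t\phi_t\Big\}\le e^{\Omega^2/2}.$$

Markov's inequality at the level $e^{\Omega^2}$ gives (A.6). □

### Proof of part (ii) of Theorem 1

We have $\|\mathsf g(x_t)\|_*\le\mathbb E_{|t-1}\|\mathsf G_t\|_*\le M_*$, so that $|\eta_t|\le2\Lambda(\|\mathsf G_t\|_*+M_*)$. By $(a+b)^2\le2a^2+2b^2$, Jensen's inequality and (A2),

$$\mathbb E_{|t-1}\exp\Big\{\frac{\eta_t^2}{(4\Lambda M_*)^2}\Big\}\le\mathbb E_{|t-1}\exp\Big\{\frac12+\frac{\|\mathsf G_t\|_*^2}{2M_*^2}\Big\}\le e.$$

In view of (A.5), Lemma 2 applies to $\eta_t$ with $\sigma=4\Lambda M_*$. By (A2) it also applies to $\delta_t$ and to $-\delta_t$ with $\sigma=Q$. Furthermore, (A2) and successive conditioning give $\mathbb Ee^{NT}\le e^N$, to which we apply Markov's inequality. Altogether,

$$\begin{aligned}\mathrm{Prob}\{|S|>\Omega Qs\}&\le2e^{-\Omega^2/2},\\ \mathrm{Prob}\{Y>4\Omega\kappa\}&\le e^{-\Omega^2/2},\\ \mathrm{Prob}\{T>1+\Omega N^{-1/2}\}&\le e^{-\Omega\sqrt N}.\end{aligned}\tag{A.8}$$

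The first line is (3.10). Outside the second and third events, (A.4) shows that

$$[Y]_+\le4\Omega\kappa,\qquad R\le\frac\kappa2\big(\theta^{-1}+\theta+\theta\Omega N^{-1/2}\big).$$

Inserting these bounds into the first inequality of (A.3) proves (3.9). Excluding the first event as well, and using the last inequality of (A.3), proves (3.11). □

**Remark 3** The Appendix of [5] also gives tail estimates for general stepsizes, and the same proof covers that case. Relations (A.3) and the tail bounds for $S$ and $Y$ hold for all stepsizes, with $\Lambda M_*s$ in place of $\kappa$. For $R$, let $\bar\gamma:=\max_t\gamma_t$ and $c_t:=\gamma_t^2/\bar\gamma^2\le1$. Under (A2), Jensen's inequality gives $\mathbb E_{|t-1}\exp\{c_t(\|\mathsf G_t\|_*^2/M_*^2-1)\}\le1$. Successive conditioning and Markov's inequality then yield

$$\mathrm{Prob}\Big\{R>\rho+z\,\frac{M_*^2\bar\gamma^2}{2\alpha\sum_t\gamma_t}\Big\}\le e^{-z},\qquad z\ge0.$$
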